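\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\di}{\,\mathrm d}
\newcommand{\tv}{\mathrm{TV}(\mathbf U)}
\newcommand{\x}{\mathbf x}
\newcommand{\g}{\mathbf g}
\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\cc}{\mathbf c}
\newcommand{\bt}{\boldsymbol\theta}

\begin{document}

\title{A Sharp Noise Threshold for Multi-way Spectral Clustering of Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Lerman proved that their Theoretical Spectral Curvature Clustering (TSCC) algorithm segments data lying near $K$ flats of dimension $d$, provided that the noise is exponentially small in $d$. We show that an exponential restriction is forced by the algorithm itself, and we find its exact exponent on a model of $K$ parallel hyperplanes. Up to factors polynomial in $d$, the critical ratio of noise to separation is $K^{-d/2}$. Below this level a suitably tuned TSCC labels every point of a large sample correctly. Above it TSCC fails for every value of the tuning parameter, even with the full affinity tensor and with the sample size tending to infinity. For two hyperplanes its error then tends to that of a coin toss, although the gap between the clusters can be exponentially larger than their thickness. The proof identifies what the leading eigenvectors measure in place of the labels: the distance of a point from the axis of the model.
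\end{abstract}

\noindent Keywords: Hybrid linear modeling, multi-way clustering, spectral clustering, polar curvature, lower bounds, random simplices

\section{Introduction}

In \emph{Hybrid Linear Modeling} one observes points near $K$ unknown $d$-dimensional flats and must decide which point belongs to which flat. The TSCC algorithm of Chen and Lerman~\cite{CL}, which builds on Govindu~\cite{Govindu} and Ng et al.~\cite{Ng}, scores the flatness of every $d+2$ points by their polar curvature. It unfolds the resulting tensor and applies spectral clustering. The main theorem of~\cite{CL} guarantees good clustering when the noise is small, but its constant is of order $(2K)^{4d}$. This paper asks how much of that dependence on $d$ a better analysis could remove.

Later guarantees do not address this question. Arias-Castro et al.~\cite{ACL} analyze a localized variant with $d$ fixed. Ghoshdastidar and Dukkipati~\cite{GD14,GD17} work with planted tensors whose entries are independent, and Alaluusua et al.~\cite{AAKL} treat two lines. It is also well known that tuples drawn from a single cluster become exponentially rare as their size grows~\cite{Purkait,AW}. The closest earlier observations are those of Arias-Castro and Wang~\cite{AW} and Tsakiris and Vidal~\cite{TV}. They report that the sampled version~\cite{SCC} of TSCC degrades for flats of high relative dimension, and~\cite{TV} identifies the main obstacle as computational. Wang et al.~\cite{WWS} give an example with adversarial noise on which sparse subspace clustering does no better than guessing. We know of no earlier lower bound on the error of TSCC.

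We show that the obstacle remains when computation and data are unlimited. Our model consists of $K$ parallel unit discs in $\R^{d+1}$, each with a central part of relative volume less than $1/d$ removed. The points are uniform on the discs and carry uniform noise in the normal direction. Let $\rho$ be the ratio of the noise level to the distance between neighboring discs. We prove the following, with $C$ depending only on $K$.
\begin{itemize}
\item If $\rho\ge d^{C}K^{-d/2}$, then for every value of the tuning parameter the limiting embedding of TSCC is nearly independent of the labels. At least a fraction $\lfloor K/2\rfloor/K$ of the points is misclassified (Theorem~\ref{thm:lower}).
\item If $\rho\le d^{-C}K^{-d/2}$, then for an explicit value of the tuning parameter TSCC makes no errors on large samples (Theorem~\ref{thm:upper}).
\end{itemize}
For $K=2$ the threshold is thus $2^{-d/2}$. On the same model, our estimates of the quantities in the theorem of~\cite{CL} give a guarantee at about $2^{-12d}$.

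Here is the informal picture behind the proofs. A column of the unfolded tensor corresponds to $d+1$ points, and hence to a hyperplane. Only a fraction $K^{-d}$ of the columns comes from a single cluster. Any other column passes within $\varepsilon$ of two given points with probability about $\varepsilon^2$, up to polynomial factors. The two contributions balance at $\varepsilon=K^{-d/2}$, and noise prevents the effective resolution $\varepsilon$ from going below $\rho$.

This count does not by itself prove failure, because the mixed columns also carry a weak signal, and an infinite sample could exploit it. We bound the relative size of that signal by $d^{-3/2+o(1)}$. We then show that the denominators of the polar sines create eigenvalues of relative size $d^{-1+o(1)}$ that are unrelated to the labels. Both estimates are uniform in the tuning parameter.

Section~\ref{sec:background} recalls the algorithm, and Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} analyzes the operator that TSCC approximates on large samples. Section~\ref{sec:main} states and interprets the main results, and Section~\ref{sec:conclusion} lists open questions. All proofs are collected in the appendix.

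\section{Background}\label{sec:background}

\subsection{Notation and Basic Definitions}

We fix $K\ge2$, assume that $d$ is sufficiently large in terms of $K$, and put $n:=d+1$. The letters $C,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $K$ and on the order of any moment being estimated. We write $a\lesssim b$ if $a\le d^{o(1)}b$, where the exponent depends only on $K$ and $d$ and tends to zero as $d\to\infty$.

We use two slowly growing quantities,
\[
\ell:=(\log d)^{2/3},\qquad \Lambda:=\exp\big((\log d)^{3/4}\big).
\]
They satisfy $e^{C\ell}=\Lambda^{o(1)}$ and $\Lambda=d^{o(1)}$, while $e^{-c\ell^2}$ is smaller than every power of $1/d$. For $y\ge0$ let
\[
m(y):=\min(1,1/y),\qquad h(y):=\min(y,1/y).
\]
Then $h\le m$, and multiplying $y$ by $\kappa\ge1$ changes either function by a factor of at most $\kappa$. We denote by $\Vol$ the volume of the parallelepiped spanned by a list of vectors, and by $\mathbf A'$ the transpose of a matrix $\mathbf A$. We write $\E[X;\mathrm F]$ for $\E[X1_{\mathrm F}]$.

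\subsection{The Polar Curvature and the TSCC Algorithm}

The polar curvature~\cite{CL} of $d+2$ distinct points is
\begin{multline*}
c_{\mathrm p}(\x_0,\ldots,\x_n):=\diam\{\x_0,\ldots,\x_n\}\cdot
\Vol(\x_1-\x_0,\ldots,\x_n-\x_0)\\
\cdot\Big(\sum_{i=0}^n\prod_{j\ne i}\|\x_i-\x_j\|^{-2}\Big)^{1/2}.
\end{multline*}
Given $N$ points and a tuning parameter $\sigma>0$, TSCC proceeds as follows.
\begin{enumerate}
\item Assign the affinity $e^{-c_{\mathrm p}/\sigma}$ to each $(d+2)$-tuple of distinct data points, and $0$ to all other tuples. Unfold this tensor into an $N\times N^{d+1}$ matrix $\mathbf A$.
\item Set $\mathbf W:=\mathbf A\mathbf A'$ and $\mathbf Z:=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$, where the diagonal matrix $\mathbf D$ holds the row sums of $\mathbf W$.
\item Let the columns of $\mathbf U\in\R^{N\times K}$ be $K$ leading orthonormal eigenvectors of $\mathbf Z$.
\item Apply $K$-means to the rows of $\mathbf U$, optionally after scaling them to unit length.
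\end{enumerate}
We take the last step to return a global minimizer of the $K$-means objective.

\subsection{Measuring Goodness of Clustering}

The \emph{clustering error} is the fraction of misclassified points under the best matching of output clusters with true clusters. We also use the \emph{total variation} of~\cite{CL}, which is the within-cluster sum of squares of the rows of $\mathbf U$. If $\widetilde{\mathbf P}$ is the orthogonal projector onto the span of the true cluster indicators, then
\begin{equation}\label{eq:tv}
\tv=\|\mathbf U-\widetilde{\mathbf P}\mathbf U\|_{\mathrm F}^2=K-\|\widetilde{\mathbf P}\mathbf U\|_{\mathrm F}^2 .
\end{equation}
It equals $0$ for a perfect embedding. It equals $K-1$ if one column of $\mathbf U$ is constant and all the clusters have the same center.

\section{A Model of Parallel Hyperplanes}\label{sec:model}

Fix a separation $0<\Delta\le d^{-3/4}/K$ and a relative noise level $0<\rho\le1/4$. Let
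\[
\Omega:=\{\g\in\R^d:\ (d\Lambda)^{-1}\le\|\g\|^d\le1\}
\]
be the unit ball with a concentric ball of relative volume $(d\Lambda)^{-1}$ removed.

\begin{definition}\label{def:model}
For $1\le k\le K$, let $\mu_k$ be the law of $\x=(\g,\Delta t)\in\R^{d+1}$, where $\g$ is uniform on $\Omega$ and, independently, $t$ is uniform on the interval with center $k-(K+1)/2$ and half-length $\rho$. The data consist of $N/K$ independent points from each $\mu_k$, and $k$ is the \emph{label} of these points. We put $\mu:=K^{-1}\sum_k\mu_k$.
\end{definition}

We write $\g=r\bt$ with $\|\bt\|=1$. We call $r$ the \emph{radius}, $\bt$ the \emph{direction}, $t$ the \emph{height} and $p:=r^{-d}$ the \emph{depth} of $\x$. Under $\mu$ the variables $r,\bt,t$ are independent, and $p$ has density proportional to $p^{-2}$ on $[1,d\Lambda]$. In particular $1-r=O(\log d/d)$. A function of $r$ alone is \emph{radial}. A tuple of points is \emph{pure} if all its labels agree, and \emph{mixed} otherwise.

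\begin{remark}
This clustering problem is easy. The normal of the hyperplanes is the last principal axis of $\mu$, and along it the clusters are separated by gaps of at least $\Delta/2$. Since TSCC uses only distances and volumes, the example also embeds in every ambient dimension larger than $d$.
\end{remark}

\section{Analysis of the Limiting Operator}\label{sec:analysis}

A \emph{column} is a tuple $J=(\x_1,\ldots,\x_n)$ with law $\mu^n$. For a further point $\x=\x_0$ let $A(\x,J):=e^{-c_{\mathrm p}(\x,J)/\sigma}$. The limits of $\mathbf W$ and $\mathbf D$, after rescaling, are
\[
W(\x,\bar\x):=\E_J\,A(\x,J)A(\bar\x,J),\qquad D(\x):=\int W(\x,\bar\x)\di\mu(\bar\x).
\]
Define $T:L^2(\mu^n)\to L^2(\mu)$ by $(T\gamma)(\x):=\E_J\,A(\x,J)\gamma(J)$. The operator corresponding to $\mathbf Z$ is $Z:=D^{-1/2}TT^*D^{-1/2}$.

\subsection{A Factorization of the Polar Affinity}

The natural scale of the tuning parameter is
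\[
\sigma_*:=\Delta\,2^{-d/2}\nu_d,\qquad\text{where }\nu_d:=(d!/d^d)^{1/2},
\]
and we put $z:=\sigma_*/\sigma$. Let $\nu_dL_J(\x)$ be the determinant with rows $(1,t_i,\g_i)$, $0\le i\le n$. It is an affine function of $(\g,t)$. Let $V$ be the length of the gradient of $L_J$ with respect to $\g$. Almost surely $V>0$, and then
\[
L_J(\x)=V\cdot(\w\cdot\g-b(t))
\]
for a unit vector $\w$ and an affine function $b$ that satisfy $\w\cdot\g_j=b(t_j)$ for $1\le j\le n$. We collect the edge lengths in the quantities
\begin{gather*}
P_i:=\prod_{0\le j\le n,\,j\ne i}\frac2{\|\x_i-\x_j\|^2},\qquad
Q^2:=\frac{\diam^2\{\x_0,\ldots,\x_n\}}{2d}\sum_{i=0}^nP_i,\\
S:=\frac1d\sum_{i=1}^n\ \prod_{1\le j\le n,\,j\ne i}\frac2{\|\x_i-\x_j\|^2}.
\end{gather*}
Thus $V,\w,b,S$ depend only on $J$, whereas $Q=Q(\x,J)$. The definition of $c_{\mathrm p}$ becomes
\begin{equation}\label{eq:factor}
A(\x,J)=\exp\big(-zQ\sqrt d\,|L_J(\x)|\big).
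\end{equation}
We write $\E_{\bt}$ for the average over the direction of $\x$ alone. The next lemma is proved in Appendix~\ref{prf:basic}.

\begin{lemma}\label{lem:basic}
Fix the radii and heights of $\x_0,\ldots,\x_n$, and take expectations over their directions.
\begin{enumerate}
\item $Q^2\ge S\ge1/4$ and $\E_{\bt}A\le C\,m(zV)$.
\item For fixed $\beta>0$, the $\beta$-th moments of $Q$, $V$ and $|L_J(\x)|/\max_{i,j}|t_i-t_j|$ are at most $d^C$.
\item If $(\x,J)$ is pure, then $\E(c_{\mathrm p}/\sigma)^2\le d^Cz^2\rho^2$. If it is mixed, then $\E A\le d^C/z$.
\end{enumerate}
\end{lemma}

\subsection{Regular Columns}

Our lower bound concerns the range
\begin{equation}\label{eq:above}
\varepsilon:=\max(\rho,\ \sigma/\sigma_*)\ \ge\ d^{C_*}K^{-d/2},
\end{equation}
where $C_*=C_*(K)$ is sufficiently large. The constants $C,c$ do not depend on $C_*$. To treat all $\sigma$ at once, we measure degrees and eigenvalues against the two scales
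\[
D_0:=\E\,m(zV)^2,\qquad H:=\E\,h(zV)^2\ \le\ D_0 .
\]

\begin{definition}
Let $C_0=C_0(K)$ be a large constant. A column is \emph{regular} if:
\begin{enumerate}
\item[(R1)] the matrix with rows $\g_1,\ldots,\g_n$ has operator norm at most $C_0$, $|\g_i\cdot\g_j|\le\ell/\sqrt d$ for all $i\ne j$, and $|\g_i\cdot\sum_{j\ne i}\g_j|\le\ell$ for all $i$;
\item[(R2)] $\sum_j\log p_j\le2d$ and $\sum_j\min(p_j,d)\le d\log^2d$;
\item[(R3)] $V>0$, and $|b(t)|\le C_0\ell/d$ whenever $|t|\le K/2$.
\end{enumerate}
\end{definition}

By (R3), the hyperplane of a regular column cuts all $K$ discs close to their centers. The columns that reveal the clusters are therefore irregular. The following lemma (proved in Appendix~\ref{prf:rare}) shows that they carry negligible weight in the range~\eqref{eq:above}. For a fixed radius and height of $\x$, put
\[
\omega(z):=\begin{cases}z^{-2}\log(ez),&z\ge1,\\ z^2,&z<1,\end{cases}
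\qquad
Y:=\begin{cases}m(zV),&z\ge1,\\ zV+z\,(d\,\E_{\bt}Q^2L_J^2)^{1/2},&z<1.\end{cases}
\]
By~\eqref{eq:factor} and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:Y}
h(zV)\le Y,\qquad \E_{\bt}\big|A-1_{\{z<1\}}\big|\le CY .
\end{equation}

\begin{lemma}\label{lem:rare}\leavevmode
\begin{enumerate}
\item $\Pr(J\text{ is irregular})\le e^{-c\ell^2}$ and $H\ge d^{-C}\omega(z)$.
\item If $z\ge1$, then $\E[m(zV)^2;\,J\text{ is mixed}]\le d^C\omega(z)$.
\item If~\eqref{eq:above} holds, then $\E Y^2\le d^CH$ and $\E[Y^2;\,J\text{ is irregular}]\le d^{-2}H$.
\end{enumerate}
\end{lemma}

\subsection{The Spectrum above the Threshold}

The first proposition (proved in Appendix~\ref{prf:radial}) bounds everything in $T$ that depends on the direction or the label of a point.

\begin{proposition}\label{prop:radial}
Assume~\eqref{eq:above}. There is an operator $T_B$ whose range consists of radial functions, such that
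\[
\|T-T_B\|^2\lesssim d^{-3/2}H .
\]
Moreover $D_0\lesssim D\le CD_0$ on the support of $\mu$, and there is a radial function $\bar D$ with $|D-\bar D|\lesssim d^{-1/4}D_0$ there.
\end{proposition}

The second (proved in Appendix~\ref{prf:spurious}) shows that the radial part is larger. A point of depth $p$ contributes about $p/d$ to $Q^2$. Whether this matters depends on the deepest point already present in the column, and this interaction produces at least $K$ large singular values.

\begin{proposition}\label{prop:spurious}
Assume~\eqref{eq:above}. The singular values $s_1(T)\ge s_2(T)\ge\cdots$ satisfy
\[
s_2(T)^2\lesssim H/d\lesssim s_K(T)^2 .
\]
\end{proposition}

\section{The Noise Threshold of TSCC}\label{sec:main}

\subsection{The Main Results}

In both theorems the data follow Definition~\ref{def:model}, $C_*=C_*(K)$ is a sufficiently large constant, and $d\ge d_0(K)$. The parameters $d,\Delta,\rho,\sigma$ stay fixed as $N\to\infty$. The statements on the clustering error hold with or without scaling the rows of $\mathbf U$ to unit length. The proofs are in Appendices~\ref{prf:lower} and~\ref{prf:upper}.

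\begin{theorem}\label{thm:lower}
Suppose that $\rho\ge d^{C_*}K^{-d/2}$ and that $\sigma>0$ is arbitrary, or more generally that~\eqref{eq:above} holds. Then almost surely:
\begin{enumerate}
\item the second eigenvalue of $\mathbf Z$ has a limit, which is at most $d^{-1+o(1)}$;
\item $\liminf_{N\to\infty}\tv\ge K-1-d^{-1/2+o(1)}$;
\item the lower limit of the clustering error of TSCC is at least $\lfloor K/2\rfloor/K$.
\end{enumerate}
In particular, for $K=2$ the clustering error tends to $1/2$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that
\[
d^{C_*}\rho\ \le\ \sigma/\sigma_*\ \le\ d^{-C_*}K^{-d/2}.
\]
Then almost surely, for all large $N$, we have $\tv\le Cd^{-4}$ and the clustering error of TSCC is zero. Such a $\sigma$ exists whenever $\rho\le d^{-2C_*}K^{-d/2}$.
\end{theorem}

\subsection{Interpretation of the Threshold}

Theorem~5.1 of~\cite{CL} is stated in terms of
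\[
\alpha=\sigma^{-2}\sum_k c_{\mathrm p}^2(\mu_k)+C_{\mathrm{in}}(\mu_1,\ldots,\mu_K;\sigma/2).
\]
Here $c^2_{\mathrm p}(\mu_k)$ is the mean of $c_{\mathrm p}^2$ over tuples from $\mu_k$, and the incidence constant is the largest mean of $A^2$ over the mixed label patterns. Under a lower bound on the degrees, that theorem gives $\tv\le2\alpha C_1$ with high probability when $\alpha<1/(16C_1)$. For equal cluster sizes and degree constant $1$, the constant $C_1$ is of order $(2K)^{4d+10}$.

In our model, Lemma~\ref{lem:basic} gives $\alpha\le d^C(z^2\rho^2+1/z)$, which is at most $d^C\rho^{2/3}$ for $z=\rho^{-2/3}$. This yields a guarantee for $\rho\le d^{-C}(2K)^{-6d}$. Theorem~\ref{thm:upper} improves the exponential factor to $K^{-d/2}$, and Theorem~\ref{thm:lower} shows that no analysis can improve it further.

\begin{remark}
The method of~\cite{CL} compares the polar tensor, in Frobenius norm, with the \emph{perfect tensor}, which is the indicator of the pure tuples. Such a comparison cannot reach the upper end of the range in Theorem~\ref{thm:upper}. There the mean squared entry of the polar tensor is at least $d^{-C}/z=K^{-d/2+o(d)}$, by~\eqref{eq:low} below applied to $\sigma/2$. That of the perfect tensor is only $K^{-d-1}$. Thus TSCC still clusters exactly when the perturbation is exponentially larger than the perfect tensor itself.
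\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

On an elementary model of $K$ parallel hyperplanes, TSCC passes from exact recovery to failure at relative noise $K^{-d/2}$, up to polynomial factors. A guarantee for TSCC that covers this model must therefore require exponentially small noise. Our estimates are asymptotic in $d$, and we have not tried to optimize $C_*$ or $d_0$. The following questions remain open.

\medskip\noindent{\bf Other affinities and iterative sampling:}
The practical algorithm of~\cite{SCC} uses the square of the curvature and resamples columns from its current clusters. Theorem~\ref{thm:lower} covers neither modification, nor a tuning parameter that varies with $N$. It would be useful to know whether resampling can escape from a radial initial partition.

\medskip\noindent{\bf Other arrangements:}
The hole in $\Omega$ keeps all degrees within a factor $d^{o(1)}$ of each other. We expect the same threshold for full discs, but have not proved it. We also do not know the threshold for intersecting hyperplanes, or for flats whose union spans more than $d+1$ dimensions.

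\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{prf:basic}

We start with the classical base-times-height factorization of random volumes (cf.~\cite{Miles}). Let $\xi_k$ be the length of the projection of $\bt$ onto $k$ coordinates. For fixed $\beta>-k$,
\[
\E\xi_k^\beta=\E\chi_k^\beta/\E\chi_d^\beta=(k/d)^{\beta/2}e^{O(1/k)} .
\]
The volume spanned by $d+1-j$ independent directions is a product of independent copies of $\xi_j,\ldots,\xi_d$. Hence for $j\in\{1,2\}$ and $\beta>0$,
\begin{equation}\label{eq:pos}
\E\Vol(\g_1,\ldots,\g_{d+1-j})^\beta\le d^C\nu_d^\beta .
\end{equation}
For $j\in\{2,3\}$, $0<\beta<j$ and arbitrary fixed vectors $\cc_i$, we also have
\begin{equation}\label{eq:neg}
\E\Vol(\g_1-\cc_1,\ldots,\g_{d+1-j}-\cc_{d+1-j})^{-\beta}\le d^C\nu_d^{-\beta}.
\end{equation}
Indeed, each successive height is the length of a shifted projection of $r_i\bt_i$ of rank $k$. For $k\le d-2$ the density of this projection is radially decreasing, so by rearrangement its negative moment is largest without the shift. For $k\in\{d-1,d\}$ we first project further to rank $d-2$. The radii contribute $\prod_ir_i^{-\beta}\le(d\Lambda)^\beta$.

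Next, choose two \emph{anchors} $\x_a,\x_{\bar a}$ in $J$ with different heights. Let $\cc:\R\to\R^d$ be the affine map with $\cc(t_a)=\g_a$ and $\cc(t_{\bar a})=\g_{\bar a}$. Row operations give
\[
\nu_dL_J(\x)=\pm(t_a-t_{\bar a})\det\big(\g-\cc(t),\,(\g_i-\cc(t_i))_{i\ne a,\bar a}\big),
\]
where $1\le i\le n$. Thus $\w$ is orthogonal to all the vectors $\g_i-\cc(t_i)$, and
\begin{equation}\label{eq:anchor}
V=\nu_d^{-1}|t_a-t_{\bar a}|\Vol\big((\g_i-\cc(t_i))_{i\ne a,\bar a}\big),\qquad b(t)=\w\cdot\cc(t).
\end{equation}

\emph{Part 1.} The diameter is at least $\|\x-\x_i\|$ for every $i$, so $Q^2\ge S$. The mean of $\|\x_i-\x_j\|^2$ over distinct $i,j\ge1$ is at most $2(1+1/d)\max_i\|\x_i\|^2$. Two applications of the arithmetic-geometric mean inequality give
\[
S\ge\big((1+1/d)(1+d^{-3/2})\big)^{-d}\ge1/4 .
\]
The density of $\sqrt d\,\w\cdot\g$ is at most $C$, so~\eqref{eq:factor} gives $\E_{\bt}A\le C\,m(zV)$.

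\emph{Part 2.} Since $\|\x_i-\x_j\|^2\ge2r_ir_j(1-\bt_i\cdot\bt_j)$, we have $P_i\le d^3\prod_{j\ne i}(1-\bt_i\cdot\bt_j)^{-1}$. Given $\bt_i$, the factors are independent, and each has $\beta$-th moment $1+O(1/d)$. This bounds the moments of $Q$. For $L_J$ and $V$, use the Laplace expansion along the first two columns. It has $O(d^2)$ terms, each bounded by a difference of heights times a volume covered by~\eqref{eq:pos}.

\emph{Part 3.} The heights in a pure tuple differ by at most $2\rho$, so Part~2 and the Cauchy--Schwarz inequality give the first claim. In a mixed tuple we may, by symmetry, choose which point plays the role of $\x$ so that $J$ is mixed. We can then take anchors with $|t_a-t_{\bar a}|\ge1/2$. By~\eqref{eq:neg} and~\eqref{eq:anchor}, $\E V^{-1}\le d^C$, and Part~1 completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rare}}\label{prf:rare}

\subsubsection*{Separating the last point}
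Choose anchors among $\x_1,\ldots,\x_d$ for which $\delta:=|t_a-t_{\bar a}|$ is maximal. Let $\Pi$ be the projector onto the plane orthogonal to the vectors $\g_i-\cc(t_i)$, $i\le d$. By~\eqref{eq:anchor} and~\eqref{eq:neg},
\begin{equation}\label{eq:last}
V=V_0\,\|\Pi\g_n-\Pi\cc(t_n)\|,\qquad
\E\big[(V_0/\delta)^{-5/2}\mid\text{radii, heights}\big]\le d^C,
\end{equation}
where $V_0,\Pi,\cc$ depend only on $\x_1,\ldots,\x_d$. Given all variables other than $\bt_n$, the vector $\Pi\g_n$ has the planar density $f_{r_n}$, where
\begin{equation}\label{eq:fr}
f_r(\vv)=\frac{d-2}{2\pi r^2}\Big(1-\frac{\|\vv\|^2}{r^2}\Big)_+^{(d-4)/2}\le Cd .
\end{equation}

\subsubsection*{The offset of the hyperplane}
We claim that
\begin{equation}\label{eq:offset}
\Pr\Big(\sup_{|t|\le K/2}\|\Pi\cc(t)\|>C_0\ell/d\Big)\le e^{-c\ell^2}.
\end{equation}
Since $\w$ lies in the range of $\Pi$, condition (R3) holds almost surely outside this event.

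Condition on $t_1,\ldots,t_d$, and let $\mathbf G$ have rows $\g_1,\ldots,\g_d$. Let the columns of $\mathbf O\in\R^{d\times(d-2)}$ be an orthonormal basis of the orthogonal complement of $(1,\ldots,1)$ and $(t_1,\ldots,t_d)$. The rows of $\mathbf O'\mathbf G$ span $F:=\ker\Pi$. We apply to these rows the linear Blaschke--Petkantschin formula~\cite[Theorem~7.2.1]{SW}. It states that Lebesgue measure on $q$-tuples in $\R^d$ is obtained, up to a constant, by choosing a uniform $q$-dimensional subspace $F$ and then using Lebesgue measure on $F^q$ with the weight $\Vol^{d-q}$.

Write $\mathbf G=\mathbf G_0+\mathbf M$ with $\mathbf M:=\mathbf G\Pi$. Given $F$, the rows of $\mathbf G_0$ range over $F$. The matrix $\mathbf M$ ranges over the four-dimensional space of matrices with rows in $F^\perp$ and $\mathbf O'\mathbf M=0$. By the formula with $q=d-2$, their joint density is proportional to
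\[
\det(\mathbf O'\mathbf G_0)^2\prod_{i\le d}1_\Omega(\g_i),
\]
where the determinant is taken within $F$.

Expand this determinant by the Cauchy--Binet formula and integrate over $\mathbf G_0$. The cross terms vanish, because each row of $\mathbf G_0$ can change sign. Passing to polar coordinates in each row, we find that the density of $\mathbf M$ is a nonnegative combination of products $\prod_i\kappa_{\beta_i}(\Pi\g_i)$ with $\beta_i\in\{0,2\}$, where
\[
\kappa_\beta(\vv):=\int_F\|\mathbf y\|^\beta1_\Omega(\mathbf y+\vv)\di\mathbf y
\ \propto\ \int_{(d\Lambda)^{-1/d}}^1(r^2-\|\vv\|^2)_+^{(d-4+\beta)/2}\,r\di r .
\]
The ratio $\kappa_\beta(\vv)/\kappa_\beta(0)$ is at most $e^{-d\|\vv\|^2/4}$, and it is at least $e^{-d\|\vv\|^2}$ when $\|\vv\|\le1/4$. The density of $\mathbf M$, divided by its value at $0$, therefore obeys the same bounds with $\|\mathbf M\|_{\mathrm F}$ in place of $\|\vv\|$. Integrating in four dimensions gives $\Pr(\|\mathbf M\|_{\mathrm F}>\ell/\sqrt d)\le e^{-c\ell^2}$.

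Now $\|\mathbf M\|_{\mathrm F}^2=\sum_{i\le d}\|\Pi\cc(t_i)\|^2$. With probability at least $1-e^{-cd}$, each of the labels $1$ and $2$ occurs at least $d/(2K)$ times. If also $\|\mathbf M\|_{\mathrm F}\le\ell/\sqrt d$, then $\|\Pi\cc\|\le\sqrt{2K}\,\ell/d$ at two heights that differ by at least $1/2$. Since $\Pi\cc$ is affine, \eqref{eq:offset} follows.

\subsubsection*{Part 1}
We show that the irregular columns are covered, up to a null set, by $O(d^2)$ events with two properties. Each has probability at most $e^{-c\ell^2}$, and each does not involve at least one of the directions $\bt_j$.

For (R3) this is~\eqref{eq:offset}. Condition (R2) involves no directions, and Chernoff bounds apply to it: $\log p_j$ is dominated by a standard exponential variable, and $\E\sum_j\min(p_j/d,1)\le2\log d$. In (R1), omitting one point changes the operator norm, or the sum for a given $i$, by at most $1$. The bounds on the inner products then follow from $\E e^{\vv\cdot\bt}\le e^{\|\vv\|^2/(2d)}$. Finally, a $d\times d$ matrix with independent uniform unit rows has norm $O(1)$ with probability at least $1-2e^{-d}$ \cite[Theorem~4.6.1]{Vershynin}. This proves the first claim.

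With probability at least $1/2$ we have both $d^{-C}\le V_0\le d^C$ and $\|\Pi\cc(t_n)\|\le d^{-1/2}$. The lower bound on $V_0$ comes from~\eqref{eq:last}, since $\delta\ge1/2$ when $(\x_1,\ldots,\x_d)$ is mixed. The upper bound comes from $\E V\le d^C$ and $\Pr(V/V_0\le1/d)\le C/d$. As $f_r(\vv)\ge cd$ for $\|\vv\|\le2/\sqrt d$, we obtain
\[
H\ge d^{-C}\int_0^1h(zv)^2\,v\di v\ge d^{-C}\omega(z).
\]

\subsubsection*{Parts 2 and 3}
Let $z\ge1$. Integrating over $\bt_n$ alone, and using~\eqref{eq:last}, \eqref{eq:fr} and rearrangement,
\begin{equation}\label{eq:smallball}
\E_{\bt_n}m(zV)^2\le Cd\int_0^1m(zV_0v)^2\,v\di v\le Cd\,\omega(z)\,(1+V_0^{-2}).
\end{equation}
If an event $\mathrm F$ does not involve $\bt_n$, then H\"older's inequality and~\eqref{eq:last} give
\[
\E[m(zV)^2;\ \mathrm F,\ (\x_1,\ldots,\x_d)\text{ is mixed}]\le d^C\omega(z)\Pr(\mathrm F)^{1/5}.
\]
A mixed column remains mixed after removing either $\x_1$ or $\x_n$, suitably chosen, so Part~2 follows by symmetry.

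The tuple $(\x_1,\ldots,\x_d)$ is pure with probability $K^{1-d}$. In that case $\delta$ is at least the range of four uniform points in an interval of length $2\rho$, so the conditional mean of $\delta^{-2}$ is at most $C\rho^{-2}$. Using either~\eqref{eq:smallball} or the trivial bound $m^2\le1\le z^2\omega(z)$, we get
\begin{equation}\label{eq:pure}
\E[m(zV)^2;\ (\x_1,\ldots,\x_d)\text{ is pure}]\le d^C\omega(z)K^{-d}\min(\rho^{-2},z^2).
\end{equation}
Hence, for every event $\mathrm F$ that omits one of the directions,
\[
\E[Y^2;\mathrm F]\le d^C\omega(z)\big(\Pr(\mathrm F)^{1/5}+K^{-d}\varepsilon^{-2}\big).
\]
For $z<1$ this holds for every event, by the Cauchy--Schwarz inequality and the bound $\E Y^4\le d^Cz^4$ from Lemma~\ref{lem:basic}.

Under~\eqref{eq:above} we have $K^{-d}\varepsilon^{-2}\le d^{-2C_*}$, and Part~1 gives $\omega(z)\le d^CH$. Part~3 follows by applying the last display to the whole space and to each covering event. \qed

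\medskip
We record one more consequence of~\eqref{eq:above}:
\begin{equation}\label{eq:far}
\E\big[h(zV)^2;\ \|\Pi\g_n\|>\ell/\sqrt d\,\big]\le d^{-2}H .
\end{equation}
For $z<1$ this follows as above, since the event has probability at most $e^{-c\ell^2}$. For $z\ge1$ we have $f_r\le Cde^{-c\ell^2}$ on the event, so~\eqref{eq:smallball} gains the factor $e^{-c\ell^2}$. This handles mixed $(\x_1,\ldots,\x_d)$, and~\eqref{eq:pure} handles the pure case.

\subsection{Proof of Proposition~\ref{prop:radial}}\label{prf:radial}

\subsubsection*{Averaging over rotations}
We use standard facts about spherical harmonics~\cite[Chapter~2]{AH}. Let $G_k$ be the Gegenbauer polynomial of degree $k$ for the unit sphere of $\R^d$, with $G_k(1)=1$. For a function $\phi$ on the sphere, put
\[
q_k(\phi):=\E\,\phi(\bt)\phi(\bar\bt)G_k(\bt\cdot\bar\bt),\qquad \|\phi\|_*:=\sup_{k\ge0}q_k(\phi)^{1/2},
\]
where $\bt,\bar\bt$ are independent. By the addition theorem, $q_k(\phi)$ is the squared norm of the degree-$k$ component of $\phi$, divided by the dimension of the harmonics of that degree. So $\|\cdot\|_*$ is a norm, and $\|\phi\|_*\le\E|\phi|$ because $|G_k|\le1$.

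Laplace's formula states that $G_k(u)=\E(u+\mathrm i\sqrt{1-u^2}\,\eta)^k$, where $\eta$ is a coordinate of a uniform unit vector in $\R^{d-1}$. It gives
\begin{equation}\label{eq:gegen}
|G_k(u)|\le u^2+2/d\quad(k\ge2),\qquad |G_k(u)|\le|u|+2/d\quad(k\ge1).
\end{equation}

If $O$ is a uniform orthogonal map and $f_k$ is the degree-$k$ component of $f$, then Schur orthogonality gives $\E\langle\phi\circ O,f\rangle^2=\sum_kq_k(\phi)\|f_k\|^2\le\|\phi\|_*^2\|f\|^2$. Now let $R(\x,J)$ be a kernel that is unchanged when all the directions are rotated together. Since the law of $J$ is rotation invariant, the Minkowski and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:average}
\sup_{\|f\|_{L^2(\mu)}=1}\E_J\langle R(\cdot,J),f\rangle^2\le\E_{r,t}\,\E_J\|R\|_*^2 ,
\end{equation}
where $\|R\|_*$ is taken in $\bt$ with $r,t,J$ fixed.

\subsubsection*{Edge lengths in a regular column}
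Fix a regular $J$ and put $y:=zV$. Write $\bt=u\w+\sqrt{1-u^2}\,\bt_\perp$. Then $\bt_\perp$ is a uniform unit vector in $\w^\perp$, independent of $u$. Call $\bt_\perp$ \emph{typical} if $|\bt_\perp\cdot\g_j|\le\ell/\sqrt d$ for all $j$ and $|\bt_\perp\cdot\sum_j\g_j|\le\ell$. By (R1) we have $\|\sum_j\g_j\|\le C_0\sqrt n$, so $\bt_\perp$ is atypical with probability at most $e^{-c\ell^2}$.

Let $\bt_\perp$ be typical and $\hat\x:=(r\bt_\perp,0)$. Then
\[
e_j:=1-\tfrac12\|\hat\x-\x_j\|^2=\frac{\log p+\log p_j}{d}+r\,\bt_\perp\cdot\g_j+O(d^{-3/2}).
\]
By (R1) and (R2) we have $e_j=O(\ell/\sqrt d)$, $\sum_je_j=\log p+O(\ell)$ and $\sum_je_j^2=O(1)$. Hence $P_0=\prod_j(1-e_j)^{-1}=pe^{O(\ell)}$ at $\hat\x$.

The same computation at the points of $J$ gives $S=e^{O(\ell)}\sum_jp_j/d$. Together with (R2) and $S\ge1/4$, this yields
\begin{equation}\label{eq:S}
S=e^{O(\ell)}\max\big(1,\ \max_jp_j/d\big).
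\end{equation}
Define $\hat Q(r,\bt_\perp):=Q(\hat\x,J)$ for typical $\bt_\perp$, and $\hat Q:=(S+p/d)^{1/2}$ otherwise. In the typical case all squared edge lengths of $(\hat\x,J)$ are $2+O(\ell/\sqrt d)$. So in both cases
\begin{equation}\label{eq:Qhat}
\hat Q^2=\Big(S+\frac pd\,e^{O(\ell)}\Big)\big(1+O(\ell/\sqrt d)\big).
\end{equation}
In particular $1/2\le\hat Q\lesssim1$ and $|\hat Q-\sqrt S|\lesssim d^{-1/2}+p/d$.

Call $\bt$ typical if $\bt_\perp$ is typical and $|u|\le\ell/\sqrt d$. Since $\w\cdot\g_j=b(t_j)=O(\ell/d)$ by (R3), a typical $\bt$ satisfies
\[
\|\x-\x_j\|^2-\|\hat\x-\x_j\|^2=O(\ell^3d^{-3/2}).
\]
Replacing $\hat\x$ by $\x$ therefore changes the diameter and $P_1,\ldots,P_n$ by a relative amount $O(\ell^3d^{-3/2})$. It changes $P_0$ by a relative amount $O(\ell^3d^{-1/2})$. Consequently
\begin{equation}\label{eq:QQ}
|Q-\hat Q|\lesssim p\,d^{-3/2}\qquad\text{for typical }\bt .
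\end{equation}

\subsubsection*{The radial approximation}
For regular $J$, put $\tau:=\sqrt d\,(ru-b(t))$, so that $A=e^{-yQ|\tau|}$. Define
\[
\psi(\lambda):=\E e^{-\lambda\sqrt d|u|},\qquad
\hat A:=e^{-y\hat Q|\tau|},\qquad
B(r,J):=\E_{\bt_\perp}\psi(yr\hat Q).
\]
For irregular $J$ let $B:=1_{\{z<1\}}$. Let $T_B$ be the operator with kernel $B$. We shall prove that for every $r$ and $t$,
\begin{equation}\label{eq:goal}
\E_J\|A-B\|_*^2\lesssim\big(d^{-3/2}+p^2d^{-5/2}\big)H .
\end{equation}
Since $\E p^2\lesssim d$, the bound on $\|T-T_B\|$ then follows from~\eqref{eq:average}.

Irregular columns contribute at most $Cd^{-2}H$ to~\eqref{eq:goal}, by~\eqref{eq:Y} and Lemma~\ref{lem:rare}. For regular columns we use two elementary estimates. First, the function $\Psi(u):=y|\tau|e^{-y|\tau|/2}$ satisfies, for $Q_1,Q_2\ge1/2$,
\begin{equation}\label{eq:Psi}
|e^{-yQ_1|\tau|}-e^{-yQ_2|\tau|}|\le|Q_1-Q_2|\,\Psi,\qquad \E[(1+du^2)\Psi]\le Ch(y).
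\end{equation}
Second, if $\int\gamma=0$, $|\gamma(x)|\le Ce^{-x^2/4}$ and $|a|\le1$, then
\begin{equation}\label{eq:cancel}
\Big|\int e^{-\lambda|x|}\gamma(x+a)\di x\Big|\le Ch(\lambda).
\end{equation}
For $\lambda\ge1$ this holds because $\gamma$ is bounded. For $\lambda<1$ we subtract $1$ from the exponential.

Let $\varphi(x)\propto(1-x^2/(dr^2))_+^{(d-3)/2}$ be the density of $\sqrt d\,ru$. Then~\eqref{eq:cancel} applies to $\gamma=\varphi''$ and to $\gamma=(x\varphi)'$. By~\eqref{eq:gegen}, it also applies to $\gamma(x)=d\,G_k(x/(r\sqrt d))\varphi(x)$, uniformly in $k\ge2$. Below we take $a:=\sqrt d\,b(t)$, so that $|a|\lesssim d^{-1/2}$.

\emph{Replacing $A$ by $\hat A$.} By~\eqref{eq:QQ} and~\eqref{eq:Psi}, the typical directions contribute $\lesssim p\,d^{-3/2}h(y)$ to $\E_{\bt}|A-\hat A|$. The atypical directions have probability at most $e^{-c\ell^2}$, and the law of $\tau$ restricted to them has density at most $e^{-c\ell^2}$. They contribute at most $e^{-c\ell^2}Y$. For $z\ge1$ this follows from $A,\hat A\le e^{-y|\tau|/2}$. For $z<1$ it follows from $|A-\hat A|\le y(Q+\hat Q)|\tau|$ and the Cauchy--Schwarz inequality. Since $\E Y^2\le d^CH$, both contributions are within the bound~\eqref{eq:goal}.

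\emph{Degree zero of $\hat A-B$.} The function $a\mapsto\int e^{-\lambda|x|}\varphi(x+a)\di x$ is even and equals $\psi(\lambda r)$ at $0$. By~\eqref{eq:cancel}, its second derivative is $O(h(\lambda))$. Taking $\lambda=y\hat Q$ and averaging over $\bt_\perp$ gives $|\E_{\bt}\hat A-B|\lesssim h(y)/d$.

\emph{Degrees $k\ge1$.} Here $B$ does not contribute. Write $\hat A=A_1+A_2$ with $A_1:=e^{-y\sqrt S|\tau|}$. As $A_1$ depends only on $u$, the Funk--Hecke formula gives $q_k(A_1)=(\E A_1G_k(u))^2$. For $k\ge2$ this is $\lesssim h(y)^2/d^2$ by~\eqref{eq:cancel}. For $k=1$, the quantity $\E A_1u$ is odd in $a$, and its derivative is $\lesssim h(y)/\sqrt d$ by~\eqref{eq:cancel}. So the same bound holds.

For the remainder, \eqref{eq:Qhat} and~\eqref{eq:Psi} give $|A_2|\lesssim(d^{-1/2}+p/d)\Psi(u)$. Also $\E\big[|\bt\cdot\bar\bt|\bigm|u,\bar u\big]\le|u\bar u|+2/\sqrt d$. By~\eqref{eq:gegen} and~\eqref{eq:Psi},
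\[
q_k(A_2)\lesssim(d^{-1/2}+p/d)^2\,d^{-1/2}\,h(y)^2 .
\]
Averaging over $J$ completes the proof of~\eqref{eq:goal}.

\subsubsection*{The degrees}
Let $\bar A(J):=\int A(\x,J)\di\mu(\x)$. By rotation invariance, $D(\x)=\E_J[\bar A\cdot\E_{\bt}A]$. Lemma~\ref{lem:basic} thus gives $D\le CD_0$. Restricting to typical $\bt$ with $|\tau|\le1$, where $Q\lesssim1$, gives for every $\sigma$
\begin{equation}\label{eq:low}
\E_{\bt}A\gtrsim m(zV)\qquad\text{if $J$ is regular.}
\end{equation}
The irregular columns contribute at most half of $D_0$. For $z\ge1$ this is Part~3 of Lemma~\ref{lem:rare}. For $z<1$ it follows from Part~1, because $D_0\ge\E\,m(V)^2\ge d^{-C}$. Hence $D\gtrsim D_0$.

Finally, let $\bar D(r):=\E_J[\bar AB]$. By the Cauchy--Schwarz inequality, \eqref{eq:goal} and $p\lesssim d$,
\[
|D-\bar D|\lesssim(D_0\cdot d^{-1/2}H)^{1/2}\le d^{-1/4}D_0 .
\]
This completes the proof. \qed

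\subsection{Proof of Proposition~\ref{prop:spurious}}\label{prf:spurious}

By Proposition~\ref{prop:radial}, it suffices to prove both bounds for $T_B$. The variable $\sqrt d|u|$ has mean at most $1$ and a bounded density, which is bounded below on $[0,1]$. Therefore
\begin{equation}\label{eq:psi}
c\,h(\lambda)\le-\lambda\psi'(\lambda)\le C\,h(\lambda).
\end{equation}
With~\eqref{eq:Qhat}, this gives $|B-\psi(y\sqrt S)|\lesssim(d^{-1/2}+p/d)h(y)$ for regular $J$. For irregular $J$, the kernel $B$ is constant in $\x$. So $T_B$ is within squared Hilbert--Schmidt distance $\lesssim H/d$ of an operator of rank one, which proves the upper bound.

For the lower bound, let $\Gamma:=\Lambda^{1/K}$ and define the disjoint shells
\[
\mathrm I_k:=\{\x:\ d\,\Gamma^k/2\le p\le d\,\Gamma^k\},\qquad 0\le k\le K .
\]
Each has measure at least $1/(d\Lambda)$. For $1\le j\le K$, let $\mathrm F_j$ be the event that one point of $J$ lies in $\mathrm I_j$ and all the others have depth at most $d$.

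\subsubsection*{The weight of $\mathrm F_j$}
We claim that
\begin{equation}\label{eq:weight}
\E[h(zV)^2;\ \mathrm F_j,\ J\text{ is regular}]\ge cH/\Lambda .
\end{equation}
By~\eqref{eq:fr}, any two admissible radii $r\le\bar r$ satisfy $f_r\le2f_{\bar r}$. Also $\Pr(p>d)\le1/d$. Conditioning on everything except $\g_n$ and using~\eqref{eq:last}, we get
\[
\E_{\g_n}[h(zV)^2;\ p_n>d]\le\tfrac3d\,\E_{\g_n}[h(zV)^2;\ p_n\le d].
\]
By symmetry this holds for every index. Applying it to each index in turn gives
\[
\E[h(zV)^2;\ p_1,\ldots,p_n\le d]\ge(1+3/d)^{-n}H\ge cH .
\]
By~\eqref{eq:far}, we may add the restriction $\|\Pi\g_n\|\le\ell/\sqrt d$. On that disc any two of the densities $f_r$ are within a factor $2$ of each other. Hence
\[
\E[h(zV)^2;\ p_1,\ldots,p_d\le d,\ \x_n\in\mathrm I_j]\ge c\,\mu(\mathrm I_j)H .
\]
Sum over the $n$ mutually exclusive choices of the deep point, and remove the irregular columns by Lemma~\ref{lem:rare}. This proves~\eqref{eq:weight}.

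\subsubsection*{A space of test functions}
Let $J\in\mathrm F_j$ be regular and put $\lambda:=y\sqrt S$. For $\x\in\mathrm I_k$, equations~\eqref{eq:S} and~\eqref{eq:Qhat} give
\[
r^2\hat Q^2/S=1+\Gamma^{k-j}e^{O(\ell)}.
\]
The relative error $O(\ell/\sqrt d)$ is absorbed here because $\Gamma^{k-j}\ge1/\Lambda$. Integrating~\eqref{eq:psi} shows that, for $\kappa>0$,
\[
c\,h(\lambda)\min(\kappa,1)\le\psi(\lambda)-\psi(\lambda\sqrt{1+\kappa})\le C\,h(\lambda)\min(\kappa,\sqrt\kappa).
\]
For $1\le k\le K$ define $\phi_k:=1_{\mathrm I_0}/\mu(\mathrm I_0)-1_{\mathrm I_k}/\mu(\mathrm I_k)$. The last two displays imply
\[
\langle B,\phi_j\rangle\ge e^{-C\ell}h(\lambda),\qquad
|\langle B,\phi_k\rangle|\le e^{C\ell}h(\lambda)\min\big(\Gamma^{k-j},\Gamma^{(k-j)/2}\big).
\]

Given $f=\sum_ka_k\phi_k$, choose $j$ to maximize $|a_j|\Gamma^{3j/4}$. Then $|a_k\langle B,\phi_k\rangle|\le e^{C\ell}\Gamma^{-|k-j|/4}|a_j|h(\lambda)$. So for every regular $J\in\mathrm F_j$,
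\[
|\langle B,f\rangle|\ge\big(e^{-C\ell}-Ke^{C\ell}\Gamma^{-1/4}\big)|a_j|\,h(\lambda)\gtrsim h(zV)\max_k|a_k| ,
\]
where we used $e^{C\ell}=\Gamma^{o(1)}$. Since $\|f\|^2\lesssim d\max_ka_k^2$, equation~\eqref{eq:weight} gives $\|T_B^*f\|^2\gtrsim(H/d)\|f\|^2$. This holds on a $K$-dimensional space, which proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{prf:lower}

\subsubsection*{The leading eigenfunctions}
Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Z$. By Propositions~\ref{prop:radial} and~\ref{prop:spurious},
\begin{equation}\label{eq:eigs}
\lambda_2\lesssim\frac{H}{dD_0}\lesssim\lambda_K .
\end{equation}
Let $E$ be the span of all eigenfunctions with eigenvalue at least $\lambda_K$. It is finite-dimensional, and it has the following two properties.

First, every function in $E$ is even in $t$. The reflection $t\mapsto-t$ preserves $\mu$ and $c_{\mathrm p}$, so it commutes with $Z$ and with $D$. An odd unit function $f$ satisfies $T_B^*D^{-1/2}f=0$, and hence
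\[
\langle f,Zf\rangle=\|(T-T_B)^*D^{-1/2}f\|^2\lesssim d^{-3/2}H/D_0 .
\]
For large $d$ this is smaller than $\lambda_K$.

Second, every unit $f\in E$ is within $d^{-1/4+o(1)}$ of a radial function. Indeed, $f=D^{-1/2}T\gamma$ with $\|\gamma\|^2\le1/\lambda_K$. By Proposition~\ref{prop:radial} and~\eqref{eq:eigs}, replacing $T$ by $T_B$ and then $D$ by $\bar D$ changes $f$ by $\lesssim d^{-1/4}$ in $L^2(\mu)$.

\subsubsection*{Passing to the sample}
This step is a standard spectral convergence argument (cf.~\cite{KG,vLBB}). From now on $\x_1,\ldots,\x_N$ denote the data, and $o_N(1)$ refers to $N\to\infty$.

Given $\x_i$ and $\x_j$, the variable $N^{-n}W_{ij}$ has mean $W(\x_i,\x_j)+O(n^2/N)$. Changing any other point changes it by at most $n/N$. McDiarmid's inequality and the Borel--Cantelli lemma therefore give, almost surely,
\begin{equation}\label{eq:sample}
\max_{i,j}|N^{-n}W_{ij}-W(\x_i,\x_j)|\to0,\qquad \max_i|N^{-n-1}D_{ii}-D(\x_i)|\to0 .
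\end{equation}
As $D$ is bounded below, the kernel of $Z$ is bounded, and $NZ_{ij}=Z(\x_i,\x_j)+o_N(1)$ uniformly.

Truncate the eigenfunction expansion of this kernel so that the remainder has arbitrarily small $L^2(\mu^2)$ norm. The retained eigenfunctions are bounded, and their sampled versions, divided by $\sqrt N$, become orthonormal. The Frobenius norm of the sampled remainder, divided by $N$, converges to its $L^2$ norm. By Weyl's inequality, each leading eigenvalue of $\mathbf Z$ converges to that of $Z$. Since $H\le D_0$, Part~1 follows from~\eqref{eq:eigs}.

Let $\mathbf f$ be the row vector formed by an orthonormal basis of $E$. The eigenvalues belonging to $E$ are separated from the rest of the spectrum. So the Davis--Kahan theorem provides matrices $\mathbf O_N$ with $K$ orthonormal columns such that the rows $\mathbf u^{(i)}$ of $\mathbf U$ satisfy
\begin{equation}\label{eq:rows}
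\frac1N\sum_i\big\|\sqrt N\mathbf u^{(i)}-\mathbf f(\x_i)\mathbf O_N\big\|^2\to0 .
\end{equation}

The range of $\widetilde{\mathbf P}$ is spanned by the constant vector and by $K-1$ orthonormal mean-zero functions of the label. The constant contributes at most $1$ to $\|\widetilde{\mathbf P}\mathbf U\|_{\mathrm F}^2$. The other functions are orthogonal in $L^2(\mu)$ to all radial functions. By~\eqref{eq:rows} and the second property of $E$, they contribute at most $d^{-1/2+o(1)}+o_N(1)$. Part~2 now follows from~\eqref{eq:tv}.

\subsubsection*{The clustering error}
Consider the empirical law of the triples formed by $\sqrt N\mathbf u^{(i)}$, the true label and the assigned label. Every subsequence has a further subsequence along which $\mathbf O_N$ converges to some $\mathbf O$ and this law converges. Call the limiting triple $(\boldsymbol\zeta,k,\hat k)$. By~\eqref{eq:rows}, the law of $\boldsymbol\zeta$ given $k$ is that of $\mathbf f(\x)\mathbf O$ under $\mu_k$, and second moments converge as well.

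The optimal $K$-means cost is continuous in the quadratic Wasserstein distance. The cost of the chosen assignment also passes to the limit, by uniform integrability. Hence $\hat k$ is an optimal $K$-means assignment for $\boldsymbol\zeta$.

The second moment matrix of $\boldsymbol\zeta$ is the identity, so its support has at least $K$ points. For such a law, an optimal set of centers consists of $K$ distinct points, and almost every point has a unique nearest center \cite[Theorems~4.1 and~4.2]{GL}. Thus $\hat k$ is almost surely a function of $\boldsymbol\zeta$.

Since $\mathbf f$ is even in $t$, the law of $\hat k$ given the label $k$ equals its law given the label $K+1-k$. Under any matching, at least half of the mass of each such pair of distinct clusters is misclassified. There are $\lfloor K/2\rfloor$ pairs, which proves Part~3.

Finally, the first column of $\mathbf U$ is proportional to $(\sqrt{D_{ii}})_i$. The rows of $\sqrt N\mathbf U$ therefore stay away from the origin, and scaling them to unit length is a Lipschitz map. The support of $\boldsymbol\zeta/\|\boldsymbol\zeta\|$ still spans $\R^K$, so the same argument applies to the scaled rows. \qed

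\subsection{Proof of Theorem~\ref{thm:upper}}\label{prf:upper}

Let $\widetilde A(\x,J)$ be the indicator that $(\x,J)$ is pure. The corresponding kernel $\widetilde W$ equals $K^{-n}$ on pairs with the same label and vanishes on all other pairs. For every $\x$,
\[
\int|W-\widetilde W|(\x,\bar\x)\di\mu(\bar\x)\le
\E\big|A(\x,J)A(\bar\x,J)-\widetilde A(\x,J)\widetilde A(\bar\x,J)\big| .
\]
The expectation is over $J$ and $\bar\x$, and by rotation invariance we may also average over the direction of $\x$.

By Part~1 of Lemma~\ref{lem:basic} and Part~2 of Lemma~\ref{lem:rare}, the mixed columns contribute at most $d^C\omega(z)$. The pure columns have probability $K^{-d}$. For them we bound the difference of the products by the sum of the two differences, and use $1-A\le c_{\mathrm p}/\sigma$ with Part~3 of Lemma~\ref{lem:basic}. They contribute at most $d^CK^{-d}(z\rho+1/z)$.

By hypothesis, $z\ge d^{C_*}K^{d/2}$ and $z\rho\le d^{-C_*}$. Since $\omega$ decreases on $[1,\infty)$, the sum of the two contributions is at most $d^{-2}K^{-d-2}$ when $C_*$ is large.

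The convergence~\eqref{eq:sample} does not depend on~\eqref{eq:above}. Combining it with Hoeffding's inequality for each row, we find that almost surely, for all large $N$, the matrix $(K/N)^{d+2}\mathbf W-\widetilde{\mathbf P}$ has absolute row sums at most $2d^{-2}$. The rescaled degrees are then $1+O(d^{-2})$. So the symmetric matrix $\mathbf Z-\widetilde{\mathbf P}$ has absolute row sums, and hence operator norm, $O(d^{-2})$.

Each column $\mathbf u$ of $\mathbf U$ therefore has eigenvalue $1-O(d^{-2})$, and its eigenvalue equation gives
\[
\|\mathbf u-\widetilde{\mathbf P}\mathbf u\|_\infty=O(d^{-2})\|\mathbf u\|_\infty .
\]
Since $\|\widetilde{\mathbf P}\mathbf u\|_\infty\le\sqrt{K/N}$, the left side is $O(d^{-2}N^{-1/2})$. By~\eqref{eq:tv}, $\tv=O(d^{-4})$.

Moreover, every row of $\sqrt{N/K}\,\mathbf U$ lies within $O(d^{-2})$ of the center of its true cluster. Because $\mathbf U'\mathbf U$ is the identity, these $K$ centers are orthonormal up to $O(d^{-2})$. Both facts survive scaling the rows to unit length. The optimal $K$-means cost is thus $O(Nd^{-4})$, which forces one optimal center to lie within $O(d^{-2})$ of each true center. Every row is then assigned to its own cluster. \qed

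\end{document}
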